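# On the Cost of Computing the Skorokhod Least Squares Estimator in Fractional SDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares two estimators of $\theta_0$ built from $N$ copies of the solution of $dX_t=\theta_0b(X_t)dt+\sigma dB_t$, where $B$ is a fractional Brownian motion of Hurst index $H$. The first is the least squares estimator $\widehat\theta_N$, which involves a Skorokhod integral and cannot be computed. The second is Marie's computable fixed point $\widetilde\theta_N$, so far studied as an approximation of $\widehat\theta_N$, for nonincreasing $b$ and short horizons. When $H>1/2$, neither restriction is needed and the computable estimator is the better one: on every sample, it exists, is unique, and lies between $\theta_0$ and $\widehat\theta_N$. The gain in asymptotic variance can be arbitrarily large. When $H\in(1/3,1/2)$, the comparison is reversed and the method can fail: for $b(x)=x/(1+x^2)$, there are parameter values at which no fixed point approaches $\theta_0$ faster than $N^{-1/4}$.

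*Keywords:* Fractional Brownian motion; Least squares estimator; Fixed point; Monotone operators.

**Contents.** 1. Introduction. 2. Basics on the fixed point map. 3. Case $H>1/2$. 4. Case $H<1/2$. 5. An explicit example. 6. Conclusion and perspectives.

## 1. Introduction

Let $X$ be the solution of
$$X_t=x_0+\theta_0\int_0^tb(X_s)ds+\sigma B_t\ ;\quad t\in[0,T],\tag{1}$$
where $B$ is a fractional Brownian motion of Hurst index $H\in(1/3,1)\setminus\{1/2\}$, $\sigma>0$, and only $\theta_0\in\mathbb R$ is unknown. The function $b$ is not identically zero. If $H>1/2$, it is $C^1$ with bounded derivative. If $H<1/2$, it is $C^3$, bounded, with bounded derivatives. One observes solutions $X^1,\dots,X^N$ of (1) driven by possibly dependent copies of $B$.

Least squares estimation with the Skorokhod integral was developed for one long path by Hu & Nualart [8] and Hu et al. [9], and for independent copies by Comte & Marie [6]. In the present model it gives
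$$\widehat\theta_N:=\frac1{NTD_N}\sum_{i=1}^N\int_0^Tb(X^i_s)\delta X^i_s\quad\text{with}\quad D_N:=\frac1{NT}\sum_{i=1}^N\int_0^Tb(X^i_s)^2ds .$$
This is not a statistic: $\widehat\theta_N=F_N(\theta_0)$, where $F_N$ is a map computed from the data (see Section 2). Marie [11] proposed to use instead a solution $\widetilde\theta_N$ of $\theta=F_N(\theta)$. The existing theory of this estimator rests on Picard's theorem.

- For $H>1/2$, [11] gives a risk bound and a conservative confidence interval when $b'\leqslant0$, $\theta_0>0$ and $T$ is small. The error of $\widetilde\theta_N$ is bounded by $(1-\mathfrak c)^{-1}$ times that of $\widehat\theta_N$, where $\mathfrak c$ is the contraction constant. Amorino et al. [1] treat multiplicative noise and $H\in(1/3,1/2]$ under conditions of the same kind.
- Amorino et al. [2] prove asymptotic normality for interacting particles under contraction conditions. They describe the limit variance as larger than that of the non-computable estimator.
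- The computable nonparametric estimators of Marie [12] and Amorino et al. [3] use a horizon that tends to zero.

These works regard $\widehat\theta_N$ as the ideal and bound what is lost in approximating it. The question asked here is whether anything is lost: *which of the two estimators is closer to $\theta_0$?* The answer has three parts.

1. For $H>1/2$ and all $b$, $\theta_0$, $T$ and $N$, the fixed point exists, is unique, and **lies between $\theta_0$ and $\widehat\theta_N$ on every sample**. Its asymptotic variance is strictly smaller unless $b$ is constant. Pathwise comparisons also hold for several parameters and for convex potentials in any dimension (see Section 3).
2. For $H<1/2$, the attracting fixed point is less accurate than $\widehat\theta_N$. Some fixed point is $\sqrt N$-consistent for every $\theta_0$ outside a discrete set, but this set can be nonempty. The attracting fixed point can also fail to be consistent. So the restrictions of [1] cannot all be removed (see Section 4).
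3. Both the gain and the loss can be arbitrarily large (see Section 5).

There are precedents for these phenomena. For the Ornstein-Uhlenbeck process in long time, with $H\in(1/2,3/4)$, the moment estimator of [8] has the asymptotic variance of the Skorokhod estimator divided by $(2H)^2$. That substituting an estimate for a true parameter may reduce a variance is classical (see Pierce [15]). Multiple roots and degenerate slopes are known for bias-corrected equations in panel autoregressions (see Dhaene & Jochmans [7] and Kruiniger [10]). Finally, when $b'$ has a constant sign, the monotonicity of $F_N$ can be read from its definition. The starting point of this paper is that it holds for every $b$.

## 2. Basics on the fixed point map

### 2.1. The slope of the map

Let $\mathtt b$ be a primitive of $b$, and set $\alpha_H:=H(2H-1)$, $A_{s,t}:=\int_s^tb'(X_u)du$ and
$$C(\theta):=H\int_0^Tb'(X_t)t^{2H-1}dt+\alpha_H\int_0^T\!\!\int_0^tb'(X_t)(e^{\theta A_{s,t}}-1)(t-s)^{2H-2}dsdt .$$
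Two known facts are used. The Skorokhod integral with respect to $B$ is centered, and
$$\int_0^Tb(X_s)\delta X_s:=\theta_0\int_0^Tb(X_s)^2ds+\sigma\int_0^Tb(X_s)\delta B_s=\mathtt b(X_T)-\mathtt b(x_0)-\sigma^2C(\theta_0).\tag{2}$$
See [11], Subsection 3.3 for $H>1/2$, and [1], Proposition 2.5 for $H<1/2$.

A superscript $i$ means that a functional is evaluated on $X^i$. On $\{D_N>0\}$, Equality (2) gives $\widehat\theta_N=F_N(\theta_0)$ with
$$F_N(\theta):=\frac1{NTD_N}\sum_{i=1}^N\left[\mathtt b(X^i_T)-\mathtt b(x_0)-\sigma^2C^i(\theta)\right].$$
In the notation of [11], $F_N=I_N+\Phi_N(\cdot-I_N)$. Pathwise statements are made on $\{D_N>0\}$, and estimators are set to $0$ elsewhere.

Define a positive measure on $\{0\leqslant s<t\leqslant T\}$ and a nonnegative function by
$$\mu(ds,dt):=(2-2H)(t-s)^{2H-3}dsdt+(T-s)^{2H-2}ds\,\delta_T(dt),$$
$$g_\theta(x):=\int_0^xye^{\theta y}dy=x^2\int_0^1re^{\theta xr}dr,$$
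where $\delta_T$ is the Dirac mass at $T$. Write $h_{s,t}:=h(t)-h(s)$.

**Proposition 2.1.** *Let $a,h\in C^1([0,T])$, and let $g\in C^2(\mathbb R)$ satisfy $g(0)=g'(0)=0$. Then*
$$\begin{aligned}\int_0^T\!\!\int_0^th'(t)g'(h_{s,t})e^{a_{s,t}}(t-s)^{2H-2}dsdt&=\int_0^Tg(h_{s,T})e^{a_{s,T}}(T-s)^{2H-2}ds\\&\quad+\int_0^T\!\!\int_0^tg(h_{s,t})e^{a_{s,t}}[2-2H-(t-s)a'(t)](t-s)^{2H-3}dsdt.\end{aligned}\tag{3}$$
*Consequently, for every $\theta\in\mathbb R$, $C'(\theta)=\alpha_Hq(\theta)$ and*
$$F_N'(\theta)=-\frac{\alpha_H\sigma^2}{NTD_N}\sum_{i=1}^Nq^i(\theta),\quad\text{where}\quad q(\theta):=\int g_\theta(A_{s,t})\mu(ds,dt).\tag{4}$$
*If $b'$ vanishes along the whole path, then $q=0$. Otherwise $q$ is positive and strictly convex.*

*Proof.* Fix $s$, note that $h'(t)g'(h_{s,t})=\partial_t[g(h_{s,t})]$, and integrate by parts over $t\in(s,T]$. The boundary term at $t=s$ vanishes because $g(h_{s,t})=O((t-s)^2)$. Both double integrands are $O((t-s)^{2H-1})$, so Fubini's theorem gives (3).

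Next, $|A_{s,t}|\leqslant\|b'\|_\infty(t-s)$ allows differentiation under the integral:
$$C'(\theta)=\alpha_H\int_0^T\!\!\int_0^tb'(X_t)A_{s,t}e^{\theta A_{s,t}}(t-s)^{2H-2}dsdt.\tag{5}$$
Apply (3) with $a=0$, $h(t)=A_{0,t}$ and $g=g_\theta$. The last assertion holds because $\theta\mapsto g_\theta(x)$ is positive and strictly convex for $x\ne0$. $\square$

So $F_N$ is nonincreasing when $H>1/2$ and nondecreasing when $H<1/2$, whatever $b$ is. This will be combined with the following identity, valid for any fixed point $\theta^*$ of $F_N$ and any $\theta\in\mathbb R$:
$$F_N(\theta)-\theta=(1-k)(\theta^*-\theta)\quad\text{with}\quad k=\int_0^1F_N'(\theta+r(\theta^*-\theta))dr.\tag{6}$$

### 2.2. Fixed points near the true parameter

Consider
$$\xi(\theta):=\frac1T\left[\mathtt b(X_T)-\mathtt b(x_0)-\sigma^2C(\theta)-\theta\int_0^Tb(X_s)^2ds\right]\quad\text{and}\quad\Xi_N:=\frac1N\sum_{i=1}^N\xi^i,$$
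so that $\Xi_N(\theta)=D_N(F_N(\theta)-\theta)$. By (2), $\xi(\theta_0)$ is centered. Set
$$D:=\mathbb E(D_1),\qquad v:=\mathbb E(\xi(\theta_0)^2),\qquad\kappa:=-\frac{\alpha_H\sigma^2\,\mathbb E(q(\theta_0))}{TD}.$$
For independent copies, $\kappa$ is the limit of $F_N'(\theta_0)$. Let $u_p$ be the standard normal quantile of order $p$.

**Proposition 2.2.** *The numbers $D$ and $v$ are finite and positive. If $b$ is not constant, then $\kappa$ is nonzero and has the sign of $1-2H$. For independent copies, $\sqrt N(\widehat\theta_N-\theta_0)\to\mathcal N(0,v/D^2)$ in distribution, and the following holds.*

1. *If $\kappa\ne1$, there is $\varepsilon>0$ such that, with probability tending to $1$, $F_N'-1$ has the sign of $\kappa-1$ on $[\theta_0-\varepsilon,\theta_0+\varepsilon]$ and $F_N$ has exactly one fixed point $\theta_N^*$ there. Moreover,*
$$\sqrt N(\theta_N^*-\theta_0)\xrightarrow{\ \mathcal D\ }\mathcal N\left(0,\frac v{D^2(1-\kappa)^2}\right),\tag{7}$$
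*and the interval with endpoints*
$$\theta_N^*\pm u_{1-\alpha/2}\frac{\left(\sum_{i=1}^N\xi^i(\theta_N^*)^2\right)^{1/2}}{N|\Xi_N'(\theta_N^*)|}\tag{8}$$
*contains $\theta_0$ with probability tending to $1-\alpha$.*
2. *If $\kappa=1$ and $\varepsilon_N=o(N^{-1/4})$, then the probability that $F_N$ has a fixed point within distance $\varepsilon_N$ of $\theta_0$ tends to $0$.*

*Proof.* **Step 1 (nondegeneracy).** By Gronwall's lemma, $\sup_t|X_t|$ has moments of all orders. The functions $C$, $C'$ and $C''$ are bounded on compact sets by deterministic constants. So all the moments used below are finite.

The law of $B$ has full support among continuous paths started at $0$, and the solution map of (1) is a homeomorphism onto the continuous paths started at $x_0$. Hence the law of $X$ has full support there. This gives $D>0$, and $\mathbb E(q(\theta_0))>0$ if $b$ is not constant.

The variable $\xi(\theta_0)$ is a continuous functional of the path. If $v=0$, this functional therefore vanishes identically. Evaluate it on the path which equals $x_0$ until time $T-1/n$ and then moves linearly to $y$. As $n\to\infty$, the integral terms converge to those of the constant path, by dominated convergence. So $\mathtt b(y)$ does not depend on $y$, which contradicts $b\not\equiv0$.

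**Step 2 (limits).** By the central limit theorem,
$$\sqrt N\,\Xi_N(\theta_0)\xrightarrow{\ \mathcal D\ }\mathcal N(0,v)\quad\text{and}\quad\Xi_N'(\theta_0)=D(\kappa-1)+O_{\mathbb P}(N^{-1/2}).$$
The assertion on $\widehat\theta_N=\theta_0+\Xi_N(\theta_0)/D_N$ follows. Also, $|\xi''|\leqslant\mathfrak c$ on $[\theta_0-1,\theta_0+1]$ for a deterministic $\mathfrak c>0$.

Suppose $\kappa\ne1$, and set $\lambda=D|1-\kappa|/2$ and $\varepsilon=1\wedge(\lambda/(2\mathfrak c))$. With probability tending to $1$, $|\Xi_N'-D(\kappa-1)|\leqslant\lambda$ on $[\theta_0-\varepsilon,\theta_0+\varepsilon]$ and $|\Xi_N(\theta_0)|<\lambda\varepsilon$. Then $\Xi_N$ has exactly one zero $\theta_N^*$ in this interval, and $|\theta_N^*-\theta_0|\leqslant|\Xi_N(\theta_0)|/\lambda$. The mean value theorem and Slutsky's lemma give (7). Since
$$|\xi^i(\theta_N^*)-\xi^i(\theta_0)|\leqslant(|(\xi^i)'(\theta_0)|+\mathfrak c)|\theta_N^*-\theta_0|,$$
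one has $N^{-1}\sum_i\xi^i(\theta_N^*)^2\to v$ in probability. Together with $\Xi_N'(\theta_N^*)\to D(\kappa-1)$, this proves the assertion on (8).

Suppose $\kappa=1$. A zero of $\Xi_N$ within distance $\varepsilon_N$ of $\theta_0$ forces
$$\sqrt N|\Xi_N(\theta_0)|\leqslant\sqrt N|\Xi_N'(\theta_0)|\varepsilon_N+\mathfrak c\sqrt N\varepsilon_N^2 .$$
The right-hand side tends to $0$ in probability, while the limit law of the left-hand side has no atom at $0$. $\square$

## 3. Case $H>1/2$

Subsection 3.1 treats Equation (1). Subsections 3.2 and 3.3 extend the comparison to several parameters and to several dimensions.

### 3.1. The computable estimator is the better one

The next statement involves no condition on the sign of $b'$ or $\theta_0$, on $T$, or on the dependence between the copies.

**Proposition 3.1.** *The map $F_N$ has a unique fixed point $\widetilde\theta_N$ in $\mathbb R$. For every $\theta\in\mathbb R$, it lies between $\theta$ and $F_N(\theta)$. In particular,*
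$$\widetilde\theta_N-\theta_0=\frac{\widehat\theta_N-\theta_0}{1+K_N}\quad\text{with}\quad K_N\geqslant0,\tag{9}$$
*and $K_N>0$ unless $b'$ vanishes along all the observed paths.*

*Proof.* Since $\alpha_H>0$, (4) shows that $\theta-F_N(\theta)$ has derivative at least $1$ on $\mathbb R$. So it has exactly one zero. In (6), $k\leqslant0$, with strict inequality unless all the $q^i$ vanish. Taking $\theta=\theta_0$ and $K_N=-k$ gives (9). $\square$

Thus $\widetilde\theta_N$ is at least as good as $\widehat\theta_N$ for every loss that increases with the absolute error, at every sample size. As in [11], let $\mathcal R_N$ be the set of pairs $(i,j)$, $i\ne j$, such that $X^i$ and $X^j$ are not independent.

**Proposition 3.2.** *For every $\mathfrak d\in(0,D/2]$,*
$$\mathbb E[(\widetilde\theta_N\mathbf 1_{D_N\geqslant\mathfrak d}-\theta_0)^2]\leqslant\mathbb E[(\widehat\theta_N\mathbf 1_{D_N\geqslant\mathfrak d}-\theta_0)^2]\leqslant\frac{v+\theta_0^2\,{\rm var}(D_1)}{\mathfrak d^2N}\left(1+\frac{|\mathcal R_N|}N\right).$$
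*For independent copies, (7) and the assertion on (8) hold with $\theta_N^*=\widetilde\theta_N$. If $b$ is not constant, the asymptotic variance of $\widetilde\theta_N$ is strictly smaller than that of $\widehat\theta_N$.*

*Proof.* The first inequality follows from (9). The second is obtained as in [11]. By Chebyshev's inequality, the middle term is at most
$$\mathfrak d^{-2}\left[{\rm var}(\Xi_N(\theta_0))+\theta_0^2\,{\rm var}(D_N)\right].$$
Each variance expands into at most $N+|\mathcal R_N|$ nonzero covariances, which are bounded by the Cauchy-Schwarz inequality. The remaining assertions follow from Proposition 2.2, because $\kappa\leqslant0$, with $\kappa<0$ for nonconstant $b$. $\square$

**Remark 3.3.**

1. The estimator can be computed by bisection between $0$ and $F_N(0)$. Picard's iteration is not suitable in general, since $\kappa<-1$ can occur (see Section 5).
2. The interval (8) has exact asymptotic level, whereas those of [11] and [1] are conservative.
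3. For particles without interaction, Proposition 3.2 shows that the change of variance described as a loss in [2] is a gain. Since (3) is pathwise, it also gives existence and uniqueness, for every $T$, of the one-parameter fixed point estimator of [2].
4. Equality (9) holds for $N=1$ and every $T$. So $\widetilde\theta_1$ is strongly consistent as $T\to\infty$ whenever $\widehat\theta_1$ is, for instance in the dissipative setting of [9].

### 3.2. Several parameters

Replace $\theta_0b$ in (1) by an unknown $C^1$ function $b_0$ with bounded derivative. Let $\mathcal S$ be a finite-dimensional space of such functions, and assume that
$$\langle\varphi,\psi\rangle_N:=\frac1{NT}\sum_{i=1}^N\int_0^T\varphi(X^i_s)\psi(X^i_s)ds$$
is positive definite on $\mathcal S$. For $\tau\in C^1(\mathbb R)$, define $\Gamma_N(\tau)\in\mathcal S$ by requiring, for all $\varphi\in\mathcal S$,
$$\langle\Gamma_N(\tau),\varphi\rangle_N=\frac1{NT}\sum_{i=1}^N\left[\int_0^T\varphi(X^i_t)dX^i_t-\alpha_H\sigma^2\int_0^T\!\!\int_0^t\varphi'(X^i_t)e^{\int_s^t\tau'(X^i_u)du}(t-s)^{2H-2}dsdt\right],$$
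where the first integral is Young's. Then $\widehat b:=\Gamma_N(b_0)$ is the non-computable projection estimator of [6]. The last section of [11] proposes to use a fixed point of $\Gamma_N$, without proving that one exists. Set
$$\mathcal K:=\left\{\tau\in C^1(\mathbb R):\tau'\leqslant\frac{2-2H}T\right\}\quad\text{and}\quad\Lambda_N:=\sup_{\varphi\in\mathcal S\setminus\{0\}}\frac{\|\varphi'\|_N}{\|\varphi\|_N}.$$
For every $T$, the set $\mathcal K$ contains all nonincreasing $C^1$ functions.

**Proposition 3.4.** *The map $\Gamma_N$ has a fixed point in $\mathcal S$. If some fixed point belongs to $\mathcal K$, it is the only one. If $b_0\in\mathcal S\cap\mathcal K$, then every fixed point $\widetilde b$ satisfies*
$$\|\widetilde b-b_0\|_N^2+\|\widetilde b-\widehat b\|_N^2\leqslant\|\widehat b-b_0\|_N^2.\tag{10}$$
*If only $b_0\in\mathcal K$ is assumed, then*
$$\|\widetilde b-b_0\|_N\leqslant\|\widehat b-b_0\|_N+\inf_{\tau\in\mathcal S\cap\mathcal K}\left\{2\|\tau-b_0\|_N+eH\sigma^2T^{2H}\Lambda_N\|\tau'-b_0'\|_N\right\}.\tag{11}$$

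*Proof.* **Step 1 (monotonicity).** Let $\tau\in\mathcal S\cap\mathcal K$ and let $\psi\in\mathcal S$ be arbitrary. For each $i$, apply (3) with
$$a(t)=\int_0^t\tau'(X^i_u)du,\qquad h(t)=\int_0^t(\psi-\tau)'(X^i_u)du,\qquad g(x)=e^x-1-x .$$
The right-hand side is nonnegative, because $g\geqslant0$ and $(t-s)a'(t)\leqslant2-2H$. Summing the left-hand sides over $i$ and multiplying by $-\alpha_H\sigma^2/(NT)$ gives
$$\langle\Gamma_N(\psi)-\Gamma_N(\tau),\psi-\tau\rangle_N\leqslant0.\tag{12}$$

**Step 2 (fixed points).** Since $0\in\mathcal K$, (12) gives $\langle\psi-\Gamma_N(\psi),\psi\rangle_N>0$ whenever $\|\psi\|_N>\|\Gamma_N(0)\|_N$. By Brouwer's theorem, the continuous field $\psi-\Gamma_N(\psi)$ has a zero.

For any fixed point $\widetilde b$, (12) reads $\langle\widetilde b-\Gamma_N(\tau),\widetilde b-\tau\rangle_N\leqslant0$, that is,
$$\|\widetilde b-\tau\|_N^2+\|\widetilde b-\Gamma_N(\tau)\|_N^2\leqslant\|\Gamma_N(\tau)-\tau\|_N^2.\tag{13}$$
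If $\tau$ is itself a fixed point, then $\widetilde b=\tau$. Taking $\tau=b_0$ gives (10).

**Step 3 (misspecified drift).** By (13) and the triangle inequality,
$$\|\widetilde b-b_0\|_N\leqslant\|\widehat b-b_0\|_N+2\|\tau-b_0\|_N+\|\Gamma_N(\tau)-\Gamma_N(b_0)\|_N .$$
For $\tau,b_0\in\mathcal K$, both exponents in the definition of $\Gamma_N$ are at most $1$. So the exponentials differ by at most $e\int_0^T|\tau'-b_0'|(X^i_u)du$. Since $\alpha_H\int_0^t(t-s)^{2H-2}ds\leqslant HT^{2H-1}$, the Cauchy-Schwarz inequality yields
$$|\langle\Gamma_N(\tau)-\Gamma_N(b_0),\varphi\rangle_N|\leqslant eH\sigma^2T^{2H}\|\varphi'\|_N\|\tau'-b_0'\|_N$$
for every $\varphi\in\mathcal S$. This proves (11). $\square$

**Remark 3.5.** Suppose that the copies are independent, $b_0\in\mathcal S$ and $\sup b_0'<(2-2H)/T$. Almost surely, the Gram matrix has a positive definite limit and $\widehat b\to b_0$. By (10), all fixed points eventually belong to $\mathcal K$. So the fixed point is unique for large $N$, and it is strongly consistent.

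### 3.3. Several dimensions

Now let (1) hold in $\mathbb R^n$, where $B$ has independent components and $\sigma$ is a real $n\times n$ matrix. Assume that $\theta_0\geqslant0$ and $b=\nabla\mathtt b$, with $\mathtt b$ concave, of class $C^2$, and with bounded Hessian $\nabla b$. For $z\in\mathbb C$, let $J_{s,t}(z)$ solve
$$\partial_tJ_{s,t}(z)=z\nabla b(X_t)J_{s,t}(z),\qquad J_{s,s}(z)=I .$$
The Malliavin derivative of $X_t$ at time $s\leqslant t$ is $J_{s,t}(\theta_0)\sigma$. Apply the relation between Young and Skorokhod integrals (Nualart [13], Proposition 5.2.3) to each component. This gives again $\widehat\theta_N=F_N(\theta_0)$, with $b^2$ replaced by $|b|^2$ and $\sigma^2C(\theta)$ replaced by
$$\mathbf C(\theta):=\alpha_H\int_0^T\!\!\int_0^t{\rm tr}[\sigma^*\nabla b(X_t)J_{s,t}(\theta)\sigma](t-s)^{2H-2}dsdt .$$
The matrices $\nabla b(X_t)$ need not commute, so (4) is no longer available. Letting the parameter be complex provides a substitute.

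**Proposition 3.6.** *The equation $\theta=F_N(\theta)\vee0$ has a unique solution $\widetilde\theta_N$, which lies between $\theta_0$ and $\widehat\theta_N$.*

*Proof.* Set $p_{s,t}(z):={\rm tr}[\sigma^*(I-J_{s,t}(z))\sigma]$. This is an entire function of $z$, real on $\mathbb R$, and $p_{s,t}(z)=O(t-s)$. Since $H>1/2$, integration by parts in $t$ gives
$$\mathbf C(\theta)=-\alpha_H\int\frac{p_{s,t}(\theta)}\theta\,\mu(ds,dt)\ ;\quad\theta>0 .$$
The matrix $\nabla b(X_t)$ is real, symmetric and negative semidefinite. So for ${\rm Re}(z)\geqslant0$ and $x\in\mathbb C^n$,
$$\partial_t|J_{s,t}(z)x|^2=2\,{\rm Re}(z)\,\langle\nabla b(X_t)J_{s,t}(z)x,J_{s,t}(z)x\rangle\leqslant0 .$$
Hence $J_{s,t}(z)$ has norm at most $1$, and ${\rm Re}\,p_{s,t}$ is a nonnegative harmonic function on the right half-plane. By the Poisson representation of such functions (Axler et al. [4], Chapter 7), there are $\lambda\geqslant0$ and a positive measure $\nu$ such that
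$$\frac{p_{s,t}(\theta)}\theta=\lambda+\int_{\mathbb R}\frac{\nu(dy)}{\theta^2+y^2}\ ;\quad\theta>0 .$$
This is nonincreasing in $\theta$. Therefore $F_N\vee0$ is a continuous nonincreasing map from $\mathbb R_+$ into itself. It has a unique fixed point, which lies between $\theta_0$ and $\widehat\theta_N\vee0$. $\square$

## 4. Case $H<1/2$

In this section $H\in(1/3,1/2)$ and $b$ is not constant, so that $\kappa>0$. Asymptotic statements concern independent copies.

### 4.1. The comparison is reversed

Call a fixed point *attracting* if $F_N'<1$ there. For constant $\sigma$, the estimator of [1] is such a point, since it is obtained from a contraction.

**Proposition 4.1.** *The map $F_N$ has at most three fixed points. At most one of them, denoted by $\widetilde\theta_N$, is attracting.*

1. *If $\kappa<1$, then with probability tending to $1$, $\widetilde\theta_N$ exists and $\widehat\theta_N$ lies between $\theta_0$ and $\widetilde\theta_N$. Moreover, (7) and the assertion on (8) hold for $\widetilde\theta_N$, whose asymptotic variance is strictly larger than that of $\widehat\theta_N$.*
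2. *If $\kappa>1$, there is $\varepsilon>0$ such that, with probability tending to $1$, no attracting fixed point lies within distance $\varepsilon$ of $\theta_0$.*

*Proof.* By (4), $F_N'$ is either identically zero, or positive and strictly convex. So $F_N'-1$ has at most two zeros, and Rolle's theorem allows at most three fixed points. The set $\{F_N'<1\}$ is an interval on which $\theta-F_N(\theta)$ is strictly increasing, so it contains at most one of them. The two numbered assertions follow from Proposition 2.2.(1) and from (6), in which $k\in[0,1)$ with probability tending to $1$ when $\kappa<1$. $\square$

It remains to locate $\kappa$ with respect to $1$. Write $\kappa(\theta_0)$ to show its dependence on the true parameter.

**Proposition 4.2.** *For all $b$, $x_0$, $\sigma$ and $T$, the function $\kappa(\cdot)$ is real analytic on $\mathbb R$, and $\kappa(0)<1$. Hence $\{\theta_0:\kappa(\theta_0)=1\}$ has no accumulation point in $\mathbb R$.*

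*Proof.* **Step 1 (analyticity).** Set $Y=x_0+\sigma B$, and let $W$ be the Brownian motion in the Volterra representation of $B$. Since $b$ is bounded and $H<1/2$, the Girsanov theorem of Nualart & Ouknine [14] provides a bounded adapted process $U$ with the following property. With $M=\int_0^TU_sdW_s$ and $Q=\int_0^TU_s^2ds$, the process $Y$ solves (1) with parameter $\theta$ under the measure $e^{\theta M-\theta^2Q/2}\,\mathbb P$.

The variable $M$ has all exponential moments. By (5), $C'$ extends to an entire function, deterministically bounded on compact sets. So the numerator and the denominator of $\kappa(\theta)$ extend to entire functions, and the denominator is positive on $\mathbb R$.

**Step 2 (the value at zero).** Let $\theta_0=0$ and $\beta(y):=b(x_0+\sigma y)$. Writing $A_{s,t}$ as an integral in (5) and integrating in $s$,
$$\sigma^2C'(0)=H\int_0^T\!\!\int_0^t\beta'(B_t)\beta'(B_u)\left[t^{2H-1}-(t-u)^{2H-1}\right]dudt.\tag{14}$$
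Expand $\beta(B_t)=\sum_{n\geqslant0}f_n(t)\,{\rm h}_n(B_t/t^H)$ in orthonormal Hermite polynomials. Then $TD=\sum_n\|f_n\|^2$, with norms in $\mathbb L^2([0,T])$. For $r\in(0,1)$, the correlation of $B_t$ and $B_{rt}$ is
$$\rho(r)=\frac{1+r^{2H}-(1-r)^{2H}}{2r^H}>0,$$
and a direct computation gives
$$r\rho'(r)-H\rho(r)=Hr^{-H}[(1-r)^{2H-1}-1]>0 .$$
In particular, $\rho$ increases from $0$ to $1$. Since ${\rm h}_n'=\sqrt n\,{\rm h}_{n-1}$,
$$\mathbb E[\beta'(B_t)\beta'(B_{rt})]=t^{-2H}r^{-H}\sum_{n\geqslant1}n\rho(r)^{n-1}f_n(t)f_n(rt).$$
Substituting $u=rt$ in (14) therefore yields
$$TD\kappa(0)=\sum_{n\geqslant1}\int_0^1k_n(r)\int_0^Tf_n(t)f_n(rt)\,dtdr\quad\text{with}\quad k_n:=n\rho^{n-1}(r\rho'-H\rho).$$
Now $\int_0^T|f_n(t)f_n(rt)|dt\leqslant r^{-1/2}\|f_n\|^2$ and $0<k_n<r(\rho^n)'$, so that
$$\int_0^1r^{-1/2}k_n(r)dr<\int_0^1(\rho^n)'(r)dr=1 .$$
These bounds justify the exchange of sum and integrals, and they give $TD\kappa(0)<\sum_n\|f_n\|^2=TD$. $\square$

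So for every $b$ and $T$, the attracting fixed point is $\sqrt N$-consistent when $|\theta_0|$ is small, and some fixed point is $\sqrt N$-consistent outside a discrete set of parameters.

### 4.2. A drift for which the method fails

**Proposition 4.3.** *Let $b(x)=x/(1+x^2)$. There is $\sigma_H>0$ such that, for $\sigma\in(0,\sigma_H]$ and $x_0\in\mathbb R$, there is $\mathfrak c>0$ with*
$$\kappa(1)\geqslant\mathfrak c\,\frac{T^{2H-1/2}}{\log T}\quad\text{for all large }T.$$
*Consequently, for every sufficiently large fixed $T$:*

1. *At $\theta_0=1$, with probability tending to $1$, the attracting fixed point either does not exist or lies outside a fixed neighborhood of $\theta_0$.*
2. *At some $\theta_0\in(0,1)$, for every $\varepsilon_N=o(N^{-1/4})$, with probability tending to $1$, no fixed point at all lies within distance $\varepsilon_N$ of $\theta_0$.*

The proof shows that typical paths leave the unstable point $0$ like $\pm\sqrt t$, which makes $TD$ logarithmic, while the paths that linger near $0$ make $\mathbb E(q(1))$ polynomially large.

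*Proof.* Take $\theta_0=1$, and let $B$ be defined on $\mathbb R_+$. For a continuous function $w$, set
$$S_u(w):=\sup_{r\geqslant0}\frac{|w(u+r)-w(u)|}{\sqrt{1+r}} .$$
Since $H<1/2$, $S_0(B)$ is almost surely finite. By Fernique's theorem, $\mathfrak m:=\mathbb E(S_0(B))<\infty$, and $\mathbb E(S_u(B))=\mathfrak m$ for all $u$. Take $\sigma_H=1/(480\mathfrak m)$, and call a time $u$ *good* if $\sigma S_u(B)\leqslant1/20$.

The positive constants $\mathfrak c_j$ below depend only on $H$, $\sigma$ and $x_0$. Note that $|b|\leqslant1/2$, that $-1/8\leqslant b'\leqslant1$, and that $b'\geqslant5/8$ on $[-1/3,1/3]$.

**Step 1 (escape).** The following implication is deterministic:
$$u\text{ is good and }|X_u|\geqslant\tfrac13\quad\Longrightarrow\quad|X_{u+r}|\geqslant\tfrac15\sqrt{1+r}\ \text{ for all }r\geqslant0.\tag{15}$$
As $b$ is odd, assume $X_u\geqslant1/3$. Set $\ell(r)=\sqrt{1+r}$ and $y(r)=X_{u+r}-\sigma(B_{u+r}-B_u)$. Then $y'(r)=b(X_{u+r})$ and $y(0)>\ell(0)/4$. At a first time $r$ with $y=\ell/4$, one would have $X_{u+r}\in[\ell/5,3\ell/10]$, and so
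$$y'\geqslant\frac{\ell/5}{1.09\,\ell^2}>\frac1{8\ell}=\frac{\ell'}4 .$$
This is impossible at a first contact from above. Hence $y>\ell/4$ always, and (15) follows.

**Step 2 (most times are good).** For $t\geqslant12$, let $E_t$ be the event that the good times in $[1,t/2]$ have Lebesgue measure at least $t/3$. This step proves that
$$\mathbb P(E_t^c)\leqslant2\exp(-\mathfrak c_1t^{1/2-H}).\tag{16}$$
Consider the seminorm $G(w)=\int_0^tS_u(w)du$, for which $\mathbb E(G(B))=\mathfrak mt$. If $G(B)\leqslant2\mathfrak mt$, the times in $[0,t]$ that are not good have measure at most $40\sigma\mathfrak mt\leqslant t/12$, so $E_t$ holds. By Gaussian concentration (Bogachev [5], Section 4.5),
$$\mathbb P(G(B)>2\mathfrak mt)\leqslant2\exp\left(-\frac{\mathfrak m^2t^2}{2L^2}\right),$$
where $L$ is the supremum of $G$ on the unit ball of the Cameron-Martin space.

An element of this ball has the form $k(u)=\mathbb E(\chi B_u)$ with $\mathbb E(\chi^2)\leqslant1$. Thus $|k(u+r)-k(u)|\leqslant r^H$. Increments of $B$ over non-overlapping intervals $[s_j,t_j]$ are negatively correlated. Treating the positive and negative increments of $k$ separately, it follows that
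$$\sum_j|k(t_j)-k(s_j)|\leqslant2\Big(\sum_j(t_j-s_j)^{2H}\Big)^{1/2}.$$
Set $R=\sqrt t$, and let $o_j$ be the oscillation of $k$ on $[jR,(j+1)R]$. Then $\sum_{0\leqslant j\leqslant R+1}o_j\leqslant2(R+2)^{1/2}R^H$. For $u\in[jR,(j+1)R]$, distinguishing $r\leqslant R$ from $r>R$ gives
$$S_u(k)\leqslant o_j+o_{j+1}+R^{H-1/2}.$$
Integrating in $u$ gives $L\leqslant\mathfrak c_2R^{3/2+H}=\mathfrak c_2t^{3/4+H/2}$, which proves (16).

**Step 3 (upper bound on $TD$).** Choose a nonzero function $h$ with $h(0)=0$, whose derivative is smooth, nonnegative and compactly supported in $(0,1)$. It belongs to the Cameron-Martin space, because $\int|\widehat{h'}(\omega)|^2|\omega|^{2H-1}d\omega<\infty$. After normalizing $h$, one can write $B=\overline B+\zeta h$, where $\zeta$ is standard normal and independent of $\overline B$. Since $h$ is constant on $[1,\infty)$, whether a time $u\geqslant1$ is good depends only on $\overline B$.

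Let $X^z$ be the solution driven by $\overline B+zh$, let $A^z$ be the corresponding functional, and set $\eta=\sigma h(1)>0$. For $t\geqslant1$,
$$\partial_zX_t^z=\sigma\int_0^1h'(u)e^{A^z_{u,t}}du .$$
Since $|b'|\leqslant1$, it follows that
$$\eta e^{A^z_{s,t}-1}\leqslant\partial_zX^z_t\leqslant\eta e^{A^z_{s,t}+1}\ ;\quad s\in[0,1].\tag{17}$$
As $b$ is bounded, $z\mapsto X_t^z$ is an increasing diffeomorphism of $\mathbb R$. Consider the interval $\mathcal J_t:=\{z:|X_t^z|\leqslant\sqrt t/8\}$, so that
$$\int_{\mathcal J_t}\partial_zX_t^z\,dz=\frac{\sqrt t}4.\tag{18}$$

If $z\in\mathcal J_t$, then (15) forces $|X^z_u|<1/3$ at every good $u\in[1,t/2]$, because $\sqrt{1+t/2}/5>\sqrt t/8$. So on $E_t$,
$$A^z_{s,t}\geqslant\frac58\cdot\frac t3-\frac18\cdot\frac{2t}3=\frac t8\ ;\quad z\in\mathcal J_t,\ s\in[0,1].\tag{19}$$
By (17)–(19), on $E_t$ the interval $\mathcal J_t$ has length at most $\mathfrak c_3\sqrt te^{-t/8}$. Conditioning on $\overline B$ and using $b(x)^2\leqslant1\wedge x^{-2}$,
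$$\mathbb E(b(X_t)^2)\leqslant\frac{64}t+\mathbb P(E_t^c)+\mathfrak c_3\sqrt te^{-t/8}.$$
With (16), this gives $TD\leqslant\mathfrak c_4\log T$ for $T\geqslant12$.

**Step 4 (lower bound on $\mathbb E(q(1))$).** The event
$$E':=E_T\cap\{1\text{ is good}\}\cap\{|\overline B_1|\leqslant2\}$$
depends only on $\overline B$. By the Markov and Chebyshev inequalities, its complement has probability at most $\mathbb P(E_T^c)+1/24+1/4$. So $\mathbb P(E')\geqslant1/2$ for large $T$.

On $E'$, every $z\in\mathcal J_T$ satisfies $|X_1^z|<1/3$, and hence $\eta|z|\leqslant|x_0|+1+2\sigma$. The standard normal density is therefore at least some $\mathfrak c_5$ on $\mathcal J_T$. Recall that $g_1(x)=(x-1)e^x+1\geqslant0$. By (17)–(19), for $s\in[0,1]$,
$$\mathbb E(g_1(A_{s,T}))\geqslant\mathfrak c_5\left(\frac T8-1\right)\mathbb E\left(\mathbf 1_{E'}\int_{\mathcal J_T}e^{A^z_{s,T}}dz\right)\geqslant\mathfrak c_5\left(\frac T8-1\right)\frac{\sqrt T}{8e\eta}.$$
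Keeping only the part of $\mu$ carried by $[0,1]\times\{T\}$ gives
$$\mathbb E(q(1))\geqslant T^{2H-2}\int_0^1\mathbb E(g_1(A_{s,T}))ds\geqslant\mathfrak c_6T^{2H-1/2}.$$

**Step 5 (conclusion).** Steps 3 and 4 give the bound on $\kappa(1)$. Since $2H>1/2$, one has $\kappa(1)>1$ for large $T$, and Proposition 4.1.(2) gives the first consequence. By Proposition 4.2 and the intermediate value theorem, $\kappa(\theta_0)=1$ for some $\theta_0\in(0,1)$. Proposition 2.2.(2) gives the second. $\square$

**Remark 4.4.** The failure comes from the method and not from the model. With the notation of the proof of Proposition 4.2, $M-\theta_0Q$ is an Itô integral of a bounded process under the true law. So the maximum likelihood estimator $\sum_iM^i/\sum_iQ^i$ is $\sqrt N$-consistent at every $\theta_0$. Note also that Step 4 relies on rare paths, so the failure may be visible only for very large $N$.

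## 5. An explicit example

One model shows that the effect is unbounded in both directions. Let $\widehat V=v/D^2$ and $\widetilde V=\widehat V/(1-\kappa)^2$ be the asymptotic variances, as $N\to\infty$, of $\widehat\theta_N$ and $\widetilde\theta_N$. Set $\gamma_H:=\int_0^\infty e^{-r^{2H}/2}dr$.

**Proposition 5.1.** *Let $b=\sin$, $\sigma=1$ and $x_0=\theta_0=0$. For every $H\in(1/3,1)\setminus\{1/2\}$, as $T\to\infty$,*
$$1-\kappa\sim\frac{\gamma_H}2T^{2H-1},\qquad\widehat V\sim\frac{4H^2\gamma_H}{4H-1}\,T^{4H-3},\qquad\widetilde V\sim\frac{16H^2}{(4H-1)\gamma_H}\cdot\frac1T .$$

*Proof.* Here $X=B$, so $TD=T/2+O(1)$. Since $\mathbb E(B_tB_u)\geqslant0$,
$$\mathbb E(\cos B_t\cos B_u)=\tfrac12e^{-|t-u|^{2H}/2}+O\big(e^{-(t^{2H}+u^{2H})/2}\big),$$
and the remainder contributes $O(1)$ to the integrals below. By (14), which holds for both ranges of $H$,
$$\mathbb E(C'(0))=\frac H2\int_0^T\!\!\int_0^t(t^{2H-1}-r^{2H-1})e^{-r^{2H}/2}drdt+O(1)=\frac{\gamma_H}4T^{2H}-\frac T2+O(1).$$
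Hence $TD(1-\kappa)=\gamma_HT^{2H}/4+O(1)$.

Next, $T\xi(0)=1-\cos B_T-H\int_0^T\cos(B_t)t^{2H-1}dt$, and $1-\cos B_T$ is bounded. So
$$T^2v\sim H^2\int_0^Tt^{2H-1}\int_0^tu^{2H-1}e^{-(t-u)^{2H}/2}dudt\sim\frac{H^2\gamma_H}{4H-1}T^{4H-1}.$$
The three equivalents follow. $\square$

The ratio $\widetilde V/\widehat V$ is of order $T^{2-4H}$. It tends to $0$ when $H>1/2$ and to infinity when $H<1/2$. For $H>3/4$, longer observation drives the variance of the Skorokhod estimator to infinity, while that of the computable estimator decreases like $1/T$.

## 6. Conclusion and perspectives

Three conclusions have been established.

1. For $H>1/2$, the fixed point estimator needs neither a sign condition nor a short horizon, and it is at least as accurate as the Skorokhod estimator on every sample (Propositions 3.1 and 3.2). The gain is unbounded (Proposition 5.1).
2. The projection map proposed in [11] has a fixed point whenever it is defined. Pathwise domination extends to several parameters when $b_0\in\mathcal S$ and $b_0'\leqslant(2-2H)/T$, and to convex potentials in any dimension (Propositions 3.4 and 3.6).
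3. For $H<1/2$, the attracting fixed point is less accurate than the Skorokhod estimator, and the parametric rate, or even consistency, can be lost (Propositions 4.1–4.3).

Two questions are left open. The drift of Proposition 4.3 is not monotone, and it is not settled here whether $\kappa<1$ for every $T$ when $H<1/2$ and $\theta_0b'\leqslant0$. Also, for the multiplicative noise estimator of [1], the function in front of the exponential differs from the one inside it, so (3) does not determine the sign of the slope.
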